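\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\cG{{\cal G}}
\newcommand{\ex}{\mathop{\rm ex}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{Discrete convexity of the integer terminal backup problem\\
and hardness of integer separately-capacitated multiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node-demand multiflow problem, with node-capacities imposed separately for each terminal, has two integer versions. In the terminal backup problem the purchased edge-capacities are integral. In the integer multiflow problem the flow on each path is integral. We show that the first version retains a discrete convexity, and that the second is intractable.

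Our main result is an adjacency theorem for packings of trees in colored networks: if a cost function has exactly two optimal packings, then their end elements and branchings differ in at most two elementary changes. It follows that the optimal value of the integer terminal backup problem, as a function of the requirement vector, has a local-to-global optimality criterion and has a jump system of minimizers, after any separable convex function is added. We also prove a proximity theorem, which reduces the problem in polynomial time to instances with polynomially bounded capacities and requirements. In contrast, the integer multiflow problem is NP-hard for every connected commodity graph other than a star. Hence, unless ${\rm NP}={\rm coNP}$, it has no good characterization of Mader type; this answers a question of Hirai and Ikeda. We do not obtain a polynomial time algorithm for the terminal backup problem itself.
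\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be an undirected graph with terminal set $S\subseteq V$, edge-capacity $u:E\to\ZZ_+$, node-capacity $c:V\setminus S\to\ZZ_+$, edge-cost $a:E\to\ZZ_+$, and requirement $r:S\to\ZZ_+$. The {\em terminal backup problem} asks for a cheapest integral $x\le u$ such that each terminal $s$ can send $r(s)$ units of flow to the other terminals under capacities $x$ and $c$. By the max-flow min-cut theorem, this is the integer program
\begin{eqnarray*}
\mbox{(TB)}\quad {\rm Min.} && \sum_{e\in E}a(e)x(e)\\
{\rm s.t.} && x(\delta(X,\Gamma))+c(\Gamma)\ge r(s)\quad (s\in S,\ (X,\Gamma)\in{\cal C}_s),\\
&& x(e)\in\{0,1,\ldots,u(e)\}\quad(e\in E).
\end{eqnarray*}
Here ${\cal C}_s$ consists of the pairs of disjoint node sets with $s\in X$ and $(X\cup\Gamma)\cap S=\{s\}$, and $\delta(X,\Gamma)$ is the set of edges between $X$ and $V\setminus(X\cup\Gamma)$. Let (L) denote its LP-relaxation.

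Without capacities, (TB) is solvable in polynomial time (Anshelevich--Karagiozova~\cite{AK11}, Bern\'ath--Kobayashi--Matsuoka~\cite{BKM15}). With capacities, the earlier results rest on (L). Fukunaga~\cite{F16} proved its half-integrality and gave a $4/3$-approximation algorithm. Hirai~\cite{H15} treated the edge-capacitated case of (L) as a node-demand multiflow problem, and showed that its dual is the minimization of an L-convex function on a product of trees. Hirai and Ikeda~\cite{HI20} extended this approach to node-capacities. For this purpose they introduced {\em separately-capacitated multiflows}, proved a theorem of Lov\'asz--Cherkassky type for them, and proposed to look for an integer version analogous to Mader's theorem~\cite{M78}.

The discrete convexity in these works belongs to the relaxation. In this paper we ask what remains of it for the integer problems.

The first half of our contribution concerns (TB). We represent its solutions by packings of node-disjoint trees, each joining sources of distinct colors. In an optimal packing, each tree is a path or a subdivided star. Our adjacency theorem (Theorem~\ref{thm:adj}) shows that two adjacent packings differ in at most two sources, sinks or legs of stars, although their edge sets may be entirely different. In particular, when one requirement changes by one, an optimal packing can be updated so that only one star gains or loses a leg (Corollary~\ref{cor:sens}). Let $\tau(r)$ denote the optimal value of (TB). For arbitrary capacities we prove the following.
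\begin{itemize}
\item[(1)] For every separable convex function $\psi$, a requirement vector minimizes $\tau+\psi$ if it does so within $l_1$-distance $2$, and the minimizers form a jump system (Theorem~\ref{thm:convex}).
\item[(2)] Some optimal solution of (TB) is within polynomial $l_\infty$-distance of the lexicographically smallest optimal solution of (L). Consequently (TB) reduces in polynomial time to the case where $u,c,r$ are polynomially bounded (Theorem~\ref{thm:prox}).
\end{itemize}
These results fall short of a polynomial time algorithm for (TB), which was our original aim. The adjacency theorem bounds the change of the stars, but does not tell how to find the new edges.

The second half is a negative answer to the question of Hirai and Ikeda. The maximum integer separately-capacitated multiflow problem is NP-hard for every connected commodity graph that is not a star (Theorem~\ref{thm:hard}). In particular, this holds for free multiflows with three terminals. Their bound is nevertheless always attained integrally by trees in place of paths (Proposition~\ref{prop:tree}).

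The closest precedents of the adjacency theorem are in matching theory. Augmentations with a bounded number of exceptional nodes appear for general factors~\cite{C88,DP18,K23,SZ23} and for simplex matchings~\cite{AK11}. There, feasibility is a condition on degrees. In our setting it depends on colors carried along arbitrarily long paths, so an edge cannot simply be cut into two independent half-edges. Instead, we insert one new source or sink, and show that the resulting optimum is adjacent to both of the given packings. Expressing convexity by the edge directions of a lower convex hull is in the spirit of the valuated delta-matroids of Cheung, Chin, Liu, and Vinzant~\cite{CCLV26}.

Section~\ref{sec:packing} deals with packings, and Section~\ref{sec:backup} with terminal backup and multiflows.

\paragraph{Notation.}
Graphs may have parallel edges, and paths may have length zero. For a function $f$ and a set $X$, let $f(X):=\sum_{i\in X}f(i)$. The characteristic vector of $X$ is $\chi_X$, and $\triangle$ is the symmetric difference. We write $X+b$ and $X-b$ for $X\cup\{b\}$ and $X\setminus\{b\}$.

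\section{Packings in colored networks}\label{sec:packing}

We introduce packings in Section~\ref{subsec:pre}, state the adjacency theorem in Section~\ref{subsec:adj}, and give the longer proofs in Section~\ref{subsec:proofs}.

\subsection{Preliminaries}\label{subsec:pre}

A {\em colored network} $\cG$ consists of a graph $(V,E)$, a finite set $A$ of {\em sources}, and a finite set $Z$ of {\em sinks}. Each source and each sink is placed at a node and has a color. Edges, sources, and sinks are called {\em elements}. A {\em cost} is a real function $w$ on the elements that is positive on $E\cup Z$. Its values on $A$ are arbitrary. Sinks do not occur in our application, but the induction needs them.

Let $x$ be a set of elements. A {\em component} of $x$ is a connected component of $(V,x\cap E)$, together with the sources and sinks of $x$ placed on it. Single nodes with no element of $x$ are ignored.

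\begin{Def}
A set $x$ of elements is a {\em packing} if each of its components is a tree that has either
\begin{itemize}
\item no sink, and at least two sources, all of distinct colors, or
\item exactly one source and exactly one sink, of the same color.
\end{itemize}
A component of the second kind is called a {\em drain}.
\end{Def}

For a color $s$, an {\em $s$-linkage} is a family of node-disjoint paths, one from each source of color $s$, each ending at a node that carries a source of another color.

\begin{Lem}\label{lem:link}
A colored network without sinks has a packing containing all sources if and only if it has an $s$-linkage for every color $s$.
\end{Lem}

A packing is {\em reduced} if no proper subset with the same sources and sinks is a packing. Minimum cost packings are reduced, also when some sources or sinks are prescribed. In a reduced packing, a component with two sources is a path between them, and a drain is a path from its source to its sink.

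Consider a component with at least three sources. Each of its edges has a side with exactly one source. Direct the edge away from this side. No node has two outgoing edges, since otherwise there would be at most two sources. Thus exactly one node, the {\em center}, has no outgoing edge, and each branch at the center is a path starting from a source. We call such a component a {\em spider}. The path from a source to the center is a {\em leg}; it may have length zero.

We say that an edge $ij$ of a reduced packing {\em enters $j$ with color $s$} if, in its component, the side of $i$ has no sink and exactly one source, whose color is $s$. An edge of a path between two sources enters both of its ends. Any other edge enters exactly one end.

\subsection{Adjacency theorem}\label{subsec:adj}

For a reduced packing $x$ and a node $v$, let $C_x(v)$ be the set of colors of the spider with center $v$, and let $C_x(v):=\emptyset$ if $v$ is not a center. Consider the graph whose vertices are $\emptyset$ and the color sets of size at least three. Join $\emptyset$ to each set of size three, and join two nonempty sets if their symmetric difference is a single color. An edge of this graph corresponds to adding or deleting one leg. Let $\rho$ be its path metric. For reduced packings $x,y$, define
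\[
d(x,y):=|(x\triangle y)\cap(A\cup Z)|+\sum_{v\in V}\rho(C_x(v),C_y(v)).
\]
Two distinct packings are {\em adjacent} if, for some cost, they are the only two packings of minimum cost. Adjacency is preserved when the elements outside their union are deleted.

\begin{Thm}[Adjacency]\label{thm:adj}
If $x$ and $x'$ are adjacent packings, then $d(x,x')\le 2$.
\end{Thm}

\begin{Cor}[Sensitivity]\label{cor:sens}
Consider a colored network with no sinks and with nonnegative edge-costs. Let $D$ and $D'$ be source sets of packings with $|D\triangle D'|=1$. For every reduced packing $x$ of minimum cost with source set $D$, there is a reduced packing $y$ of minimum cost with source set $D'$ such that $\sum_v\rho(C_x(v),C_y(v))\le1$.
\end{Cor}
\begin{proof}
Increase the edge-costs by small generic amounts, much smaller on $x$ than outside $x$. Then $x$ is the unique optimum for $D$. The optimum $y$ for $D'$ is unique, and is optimal for the original cost. Give the sources in $D\cap D'$ a large negative cost, and those outside $D\cup D'$ a large positive cost. Choose the cost of the remaining source so that $x$ and $y$ tie, and apply Theorem~\ref{thm:adj}.
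\end{proof}

\subsection{Proofs}\label{subsec:proofs}

\subsubsection{Proof of Lemma~\ref{lem:link}}
The only-if part holds since sources of the same color lie in different components. For the if part we use induction on $|E|$. The argument is a deletion--contraction of the kind known for element-connectivity~\cite{CK14,HO96}.

If $E=\emptyset$, then the set of all sources is a packing. Otherwise take an edge $e$. We may assume that $G-e$ has no $s$-linkage for some $s$, where $G=(V,E)$. Let $A_s$ be the set of nodes carrying a source of color $s$, and $B_s$ the set of nodes carrying a source of another color. By Menger's theorem, some node set $\Gamma$ with $|\Gamma|<|A_s|$ meets all $(A_s,B_s)$-paths in $G-e$. Let $X$ be the set of nodes reachable from $A_s\setminus\Gamma$ in $G-e-\Gamma$. Then $X\cap B_s=\emptyset$.

Take an $s$-linkage in $G$. On each of its paths, the first node outside $X$ belongs to $\Gamma$ or is reached through $e$. Hence $e=ij$ with $i\in X$ and $j\notin X\cup\Gamma$, and each $v\in\Gamma+j$ is the first node outside $X$ of exactly one path. Let $P_v$ be the part of this path up to $v$. The last edge of $P_j$ is $e$.

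Take a $t$-linkage for $t\ne s$. None of its paths starts in $X$. If a path first enters $X$ from $v\in\Gamma+j$, then replace its part after $v$ by the reverse of $P_v$. The result is a $t$-linkage that uses $i$ only if it uses $e$. Therefore all linkages survive the contraction of $e$. Take a packing in $G/e$ by induction, and add $e$ to it if the contracted node is used. \qed

\subsubsection{Proof of Theorem~\ref{thm:adj}}
Let $\ex(x)$ be the sum of $|C_x(v)|-2$ over the centers $v$ of $x$. The {\em size} of a pair $(x,x')$ is the number of edges in $x\cup x'$. Let
\[
\mu(x,x'):=\ex(x)+\ex(x')+|(x\triangle x')\cap A|.
\]
Suppose that the theorem is false. Among all counterexamples in all colored networks, choose $(x,x')$ of minimum size, and subject to this with minimum $\mu$. Let $w$ be a cost for which $x,x'$ are the only optimal packings.

We may assume that every element of $\cG$ is in $x\cup x'$. The two packings differ on only one connected component of the graph, since otherwise mixing them gives a third optimal packing. So we may assume that the graph $G$ is connected. By perturbing $w$ subject to $w(x)=w(x')$, we may also assume:
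\begin{equation}\label{eqn:generic}
\mbox{if $y_1\ne y_2$ and $w(y_1)=w(y_2)$, then $\chi_{y_1}-\chi_{y_2}=\pm(\chi_x-\chi_{x'})$.}
\end{equation}
We use two observations. The first follows from the positivity of $w$ on edges and sinks.
\begin{itemize}
\item[(E)] If packings $y,y'$ satisfy $\chi_y+\chi_{y'}\le\chi_x+\chi_{x'}$, with equality on sources, then $\{y,y'\}=\{x,x'\}$.
\item[(P)] Add a new source or sink $p$, with $w(p):=0$. Suppose that the minimum cost packing $y$ containing $p$ is unique, and that $w(y)<w(x)$ if $p$ is a sink. Then $(x,y)$ and $(y,x')$ are adjacent pairs, and at least one of them is a counterexample.
\end{itemize}
To see (P), perturb $w$ slightly so that $x$ is the unique optimum without $p$, and give $p$ the cost $w(x)-w(y)$. Thus $x$ and $y$ are adjacent, and similarly so are $y$ and $x'$. Since $p$ is counted in both $d(x,y)$ and $d(y,x')$, the triangle inequality gives $d(x,x')\le d(x,y)+d(y,x')-2$.

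\paragraph{Step 1: $G$ has an edge.}
Suppose that $G$ is a single node. We show $d(x,x')\le2$.

First assume that there is no sink, and that $|x|\ge|x'|$. Suppose that $b\in x\setminus x'$ and $b'\in x'\setminus x$ have the same color. Exchanging them, we get $x'=x-b+b'$ from (E), and $d(x,x')=2$. So we may assume that all colors are distinct. There are four cases.
\begin{itemize}
\item If $|x|=2$ and $x'=\emptyset$, then $d(x,x')=2$.
\item If $|x|=|x'|=2$, then the same exchange gives $d(x,x')=2$.
\item If $|x|\ge3$ and $|x'|\ge2$, then move some $b\in x\setminus x'$ to $x'$. By (E) we have $x'=x-b$, and $d(x,x')=2$.
\item If $|x|\ge3$ and $x'=\emptyset$, then $w(x)=0$. The two cheapest sources form a third packing of nonpositive cost, which is impossible.
\end{itemize}

Next assume that $x=\{b,z\}$ is a drain, with sink $z$. Let $x'=\{b',z'\}$ also be a drain. If the colors differ, then $\{b,b'\}$ and $\emptyset$ violate (E). Otherwise (E), applied to $\{b,z'\}$ and $\{b',z\}$, gives $b=b'$ or $z=z'$, and $d(x,x')=2$.

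Finally let $x'$ have no sink. If $x'=\emptyset$, or if $b\in x'$ and $|x'|=2$, then $d(x,x')=2$. In each remaining case (E) is violated by the following pair:
\begin{itemize}
\item $x'+b$ and $\emptyset$, if the color of $b$ does not occur in $x'$;
\item $\{b',z\}$ and $x'-b'+b$, if $b'\in x'-b$ has the color of $b$;
\item $\{b,b'\}$ and $x'-b'$ for any $b'\in x'-b$, if $b\in x'$ and $|x'|\ge3$.
\end{itemize}

\paragraph{Step 2: In any counterexample of minimum size, each common edge joins a center of one packing to a center of the other.}
Let $e\in x\cap x'$ be an edge violating this, and contract it. For each packing $y$ of $\cG/e$, either $y+e$ or $y$ is a packing of $\cG$. Hence $x-e$ and $x'-e$ are the only optimal packings of $\cG/e$. By the assumption on $e$, at most one of its ends is a center of $x$ or of $x'$. So the contraction preserves $d$, and we obtain a smaller counterexample. This argument does not use the minimality of $\mu$.

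\paragraph{Step 3: $x$ and $x'$ have no common edge.}
Suppose that $e=ij$ is a common edge, where $i$ is a center of $x$ and $j$ is a center of $x'$. Then $j$ is not a center of $x$, and $i$ is not a center of $x'$. No edge is parallel to $e$. Let $s$ be the color with which $e$ enters $i$ in $x$.

Suppose that $e$ is the only edge. Then $x$ has a set $P$ of at least two sources at $i$ and one source $b$ at $j$. Also $x'$ has a set $Q$ of at least two sources at $j$ and one source $b'$ at $i$. If $b,b'$ have different colors, then $P\cup Q$ and $\{b,b',e\}$ violate (E). Otherwise $(P+b')\cup(Q+b)$ and $\emptyset$ violate (E).

By symmetry, we may thus assume that $j$ is incident to an edge $g\ne e$. This edge is not common, by Step 2, since $i$ is the only center of its component in $x$. Add a sink $p$ of color $s$ at $j$, and let $y$ be a minimum cost packing containing $p$. Since $x-e+p$ is a packing, we have $w(y)<w(x)$.

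In $y$, the node $j$ is the end of a drain. So $y$ contains exactly one edge or source at $j$. The corresponding number is two for $x$, and at least three for $x'$. Hence $y$ is unique by (\ref{eqn:generic}), and (P) applies. The following three claims contradict it.

(i) {\em At most one of $(x,y)$ and $(y,x')$ is a counterexample.}
Otherwise both have minimum size, and so $y$ contains every edge of $x\triangle x'$, including $g$. No end of $g$ is a center of $y$, since $g$ lies in a drain of $y$. This contradicts Step 2, applied to $(x,y)$ if $g\in x$, and to $(y,x')$ if $g\in x'$.

(ii) {\em If $d(y,x')\le2$, then $d(x,y)\le2$.}
The sink $p$ and the loss of the center $j$ account for all of $d(y,x')$. So $y$ has the same sources as $x'$, and $\ex(y)=\ex(x')-1$. Thus $\mu(x,y)<\mu(x,x')$, and $(x,y)$ is not a counterexample.

(iii) {\em If $d(x,y)\le2$, then $d(y,x')\le2$.}
Suppose that $(y,x')$ is a counterexample. Then it has minimum size, and $\mu(y,x')\ge\mu(x,x')$. If $|C_y(i)|<|C_x(i)|$, then, as in (ii), $y$ has the same sources as $x$ and $\ex(y)=\ex(x)-1$, which is impossible. So $i$ is a center of $y$ with at least as many legs as in $x$.

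We have $e\notin y$, since $j$ lies in a drain. Hence $y$ contains an edge or source $h\in x'\setminus x$ at $i$. If $h$ is an edge, then it is common to $y$ and $x'$, and no end of it is a center of $x'$. This contradicts Step 2. If $h$ is a source, then $p$ and $h$ account for all of $d(x,y)$, and $\mu(y,x')=\mu(x,x')-1$. This is again impossible.

\paragraph{Step 4: $G$ has no bridge.}
Suppose that $e=ij$ is a bridge. We may assume that $e\in x\setminus x'$, and that it enters $j$ with color $s$. Let $\cG_i,\cG_j$ be the two sides of $\cG-e$, and let $x_i,x_j,x'_i,x'_j$ be the restrictions of $x,x'$ to them. Then $x'_i$ and $x'_j$ are the unique optimal packings of $\cG_i$ and $\cG_j$.

Add a source $p$ of color $s$ at $j$ to $\cG_j$. For any packing $y\ni p$ of this network, $(y-p+e)\cup x_i$ is a packing of $\cG$. So $x_j+p$ is the unique optimal packing containing $p$. With a suitable cost on $p$, it is adjacent to $x'_j$. This pair is smaller, and hence $d(x_j+p,x'_j)\le2$.

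If $e$ also enters $i$, then the same argument gives a source $q$ at $i$ with $d(x_i+q,x'_i)\le2$. Otherwise add a sink $q$ of color $s$ at $i$. As before, $x_i+q$ is the unique optimal packing containing $q$. The set $x_j$ is a packing if $e$ lies in a spider. If $e$ lies in a drain, then $x_j$ becomes a packing when the rest of that drain is deleted. Thus $w(x_j)\ge w(x'_j)$, and so $w(x_i)<w(x'_i)$. Therefore $x_i+q$ and $x'_i$ tie for a positive cost on $q$, and again $d(x_i+q,x'_i)\le2$.

In both cases we obtain the contradiction
\[
d(x,x')=d(x_i+q,x'_i)+d(x_j+p,x'_j)-2\le2.
\]

\paragraph{Step 5: Choice of a new element.}
By Steps 1 and 4, $G$ has a cycle. So $x'$ has a component $Q$ with an edge. We claim that $Q$ has a source $b$ with $w(b)<0$, placed at a leaf $j$ of $Q$ that carries no other source or sink of $x'$. If $Q$ is not a spider, this follows from $w(Q)\le0$. If $Q$ is a spider, take a leg of positive length. Deleting it with its source leaves a packing, so their total cost is nonpositive.

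By Step 4, $x$ has an edge at $j$. We distinguish two cases.
\begin{description}
\item[Case 1:] Some edge $e=ij$ of $x$ enters $j$, with color $s$. Let $p$ be a new {\em source} of color $s$ at $j$.
\item[Case 2:] No edge of $x$ enters $j$. Then a leg or drain of $x$ of positive length starts at $j$, from a source of some color $s$. Let $p$ be a new {\em sink} of color $s$ at $j$.
\end{description}
Let $R$ be the component of $x$ at $j$, and let $b_0$ be its source of color $s$. Let $y$ be any minimum cost packing containing $p$. In Case 2 we have $w(y)<w(x)$, since $\{b_0,p\}$ can replace the leg or drain.

Suppose that $y$ contains all edges of $x$. Then $b_0\notin y$. In Case 1 this holds since $b_0$ and $p$ have the same color. In Case 2 it holds since a reduced drain with an edge has no source at its sink. We derive two consequences.

(a) {\em $y$ is unique.}
Otherwise, by (\ref{eqn:generic}) and Step 3, we can choose $y\subseteq x+p$ containing all edges of $x$. In Case 1, the side of $i$ of the edge $e$ then has no source or sink. In Case 2, the component of $p$ has no source of color $s$. Both are impossible.

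(b) {\em If $d(x,y)\le2$, then $y$ misses an edge of $x$.}
Otherwise the sources and sinks of $y$ are those of $x-b_0+p$. In Case 2, the component of $p$ then contains a second sink or two sources, which is impossible. In Case 1, consider the two sides of $e$ in $y$. The side of $j$ contains $p$ and a further source or sink of $R$. The side of $i$ must contain a source or sink. So it contains a whole component of $x$ other than $R$, and hence at least two sources or sinks. Then $e$ enters neither end, although $y$ is reduced.

We also need the following.

(c) {\em If $d(y,x')\le2$ and $w(y)<w(x')$, then $y$ misses an edge of $x'$.}
Suppose that $y$ contains all edges of $x'$. If $b\notin y$, then $b$ and $p$ account for all of $d(y,x')$, and $w(y)\ge w(x')-w(b)>w(x')$. If $b\in y$, then $y$ has $b$, $p$, and an edge at $j$. So $p$ is a source and $j$ is a center of $y$. Since $j$ is not a center of $x'$, the sources and sinks of $y$ are those of $x'+p$. Hence $w(y)\ge w(x')$. This proves (c).

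Suppose now that $w(y)<w(x)$. Since $y$ is acyclic, it misses an edge of $G$. If this edge is in $x'$, then $(x,y)$ has smaller size, so $d(x,y)\le2$, and by (b) $y$ also misses an edge of $x$. If this edge is in $x$, then $d(y,x')\le2$, and by (c) $y$ also misses an edge of $x'$. So both $(x,y)$ and $(y,x')$ have smaller size, contrary to (P).

Thus we are in Case 1, and every packing containing $p$ costs at least $w(x)$.

\paragraph{Step 6: Cutting the edge $e$.}
Let $y_0$ be an optimal packing of $\cG-e$ containing $p$. Such a packing exists: in $x$, replace $e$ and its side of $i$ by $p$. It is unique by (\ref{eqn:generic}), since $e$ is absent. As $x'$ is the unique optimum of $\cG-e$, the packings $y_0$ and $x'$ are adjacent. Hence $d(y_0,x')\le2$.

Now also add a sink $q$ of color $s$ at $i$, with $w(q):=0$. The packing $x_0:=x-e+p+q$ costs $w(x)-w(e)$. Let $y'$ be any packing of $\cG-e$ containing both $p$ and $q$. If they are in the same component, then deleting this component shows $w(y')\ge w(x)$. Otherwise $y'-p-q+e$ is a packing of $\cG$. It follows that $x_0$ is the unique optimum containing $p$ and $q$.

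Give $q$ the cost $w(y_0)-w(x_0)$, which is at least $w(e)>0$ by Step 5, and give $p$ a large negative cost. Then $x_0$ and $y_0$ are the only optimal packings. Neither contains $e$, so $d(x_0,y_0)\le2$. The packings $x_0$ and $x$ have the same centers and color sets. Therefore
\[
d(x,x')\le\bigl(d(x_0,y_0)-1\bigr)+\bigl(d(y_0,x')-1\bigr)\le2.
\]
This contradiction completes the proof. \qed

\section{Terminal backup and multiflows}\label{sec:backup}

We return to the network $(V,E,S,u,c,a)$, with $|S|\ge2$, $n:=|V|$, and $m:=|E|\ge1$. For $s\in S$, let
\[
\kappa(s):=\min\{u(\delta(X,\Gamma))+c(\Gamma)\mid (X,\Gamma)\in{\cal C}_s\}.
\]
Then (TB) is feasible if and only if $r\le\kappa$.

\subsection{Expansion}\label{subsec:exp}

We construct a colored network without sinks. Its colors are the terminals and one further color $*$.
\begin{itemize}
\item Each non-terminal node $v$ is replaced by $c(v)$ copies.
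\item Each terminal $s$ is replaced by $\kappa(s)+\kappa(S)$ copies. Each copy carries a source of color $s$ and a source of color $*$. The sources $*_{s,1},\ldots,*_{s,\kappa(s)}$ of color $*$ on the first $\kappa(s)$ copies are called {\em optional}.
\item Each edge $e=ij$ is replaced by $u(e)$ disjoint new edges of cost $a(e)$. For each of them, one end is joined to all copies of $i$, and the other end to all copies of $j$, by edges of cost zero.
\end{itemize}
This {\em expansion} is used only in proofs. For a set $D$ of optional sources, let $r_D(s)$ be the number of its members on copies of $s$.

\begin{Lem}\label{lem:exp}
An integral $x$ with $0\le x\le u$ is feasible for the requirement $r_D$ if and only if some packing omits exactly the sources in $D$ and uses at most $x(e)$ copies of each edge $e$.
\end{Lem}
\begin{proof}
Delete $D$, and keep only $x(e)$ copies of each $e$. A source that shares its node with another source can be linked by a path of length zero. An integral flow of value $r_D(s)$ from $s$ lifts to disjoint paths for the remaining sources of color $s$. Conversely, an $s$-linkage projects to such a flow. Now apply Lemma~\ref{lem:link}.
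\end{proof}

A change of one requirement by one is a change of $D$ by one source. So Corollary~\ref{cor:sens} describes its effect on optimal solutions.

An {\em $S$-tree} is a subtree $T$ of $G$ containing at least two terminals. Let $\chi_T\in\{0,1\}^{E\cup V}$ be its characteristic vector. The {\em load} of a multiset of $S$-trees is the sum of these vectors.

\begin{Prop}\label{prop:tree}
An integral $x$ with $0\le x\le u$ is feasible for {\rm (TB)} if and only if there is a multiset of $S$-trees whose load is at most $x$ on $E$, at most $c$ on $V\setminus S$, and at least $r$ on $S$. In particular, such a multiset exists for $x=u$ and $r=\kappa$.
\end{Prop}
\begin{proof}
For the only-if part, take the packing of Lemma~\ref{lem:exp}. Project to $G$ each component that meets copies of at least two terminals, and take a spanning tree of the image. The if part follows by summing the inequalities
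\begin{equation}\label{eqn:eps}
\epsilon_T:=\chi_T(\delta(X,\Gamma))+\chi_T(\Gamma)-\chi_T(s)\ge0\quad((X,\Gamma)\in{\cal C}_s)
\end{equation}
over the trees $T$.
\end{proof}

\subsection{Discrete convexity of the optimal value}

A {\em step} from $r$ toward $r'$ is a vector $\sigma=\pm\chi_{\{s\}}$ with $\|r+\sigma-r'\|_1=\|r-r'\|_1-1$. A set $J\subseteq\ZZ^S$ is a {\em jump system}~\cite{BC95} if, for all $r,r'\in J$ and every step $\sigma$ from $r$ toward $r'$, either $r+\sigma\in J$, or $r+\sigma+\sigma'\in J$ for some step $\sigma'$ from $r+\sigma$ toward $r'$.

\begin{Thm}[Convexity]\label{thm:convex}
Let $\psi(r)=\sum_{s\in S}\psi_s(r(s))$, where each $\psi_s:\ZZ\to\RR$ is convex. Consider $\tau+\psi$ on $\{r\in\ZZ^S\mid 0\le r\le\kappa\}$.
\begin{itemize}
\item[{\rm (1)}] If $r$ is not a minimizer, then some $r'$ with $\|r-r'\|_1\le2$ has a smaller value.
\item[{\rm (2)}] The minimizers form a jump system.
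\end{itemize}
\end{Thm}
\begin{proof}
We may assume $\psi(0)=0$. For a set $D$ of optional sources, let
\[
g(D):=\tau(r_D)+\sum_{*_{s,l}\in D}\bigl(\psi_s(l)-\psi_s(l-1)\bigr).
\]
By the convexity of $\psi_s$, we have $g(D)\ge(\tau+\psi)(r_D)$. Equality holds for $D(r):=\{*_{s,l}\mid l\le r(s)\}$. Let $P$ be the convex hull of the points $(\chi_D,t)$ with $t\ge g(D)$. Its vertices are the points $(\chi_D,g(D))$, which we identify with the sets $D$.

We claim that $|D\triangle D'|\le2$ for every edge $DD'$ of $P$. Indeed, $D$ and $D'$ are the only minimizers of $g$ plus some linear function. Give the non-optional sources a large negative cost. By Lemma~\ref{lem:exp}, for suitable costs on the optional sources, the sets omitted by optimal packings are exactly $D$ and $D'$. Increase all edge-costs by small generic amounts, and restore the tie by adjusting the cost of a source in $D\triangle D'$. Now there are exactly two optimal packings, and the claim follows from Theorem~\ref{thm:adj}.

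(1). The vertex $D(r)$ does not minimize $g$. So it has a neighbor $D'$ with $g(D')<g(D(r))$. Take $r':=r_{D'}$.

(2). Let $r,r'$ be minimizers, and let $\sigma$ be a step from $r$ toward $r'$ in coordinate $s$. Consider the face of $P$ whose vertices are the minimizers $D$ of $g$ with
\[
D(r)\cap D(r')\subseteq D\subseteq D(r)\cup D(r').
\]
Take a source $*_{s,l}\in D(r)\triangle D(r')$. Its coordinate is not constant on this face. So some neighbor $D$ of $D(r)$ in the face differs from $D(r)$ in $*_{s,l}$. By the claim, it differs in at most one further source, which belongs to $D(r)\triangle D(r')$. Then $r_D$ is a minimizer of the required form.
\end{proof}

\begin{Ex}
The stronger exchange inequality of M-convex functions on jump systems~\cite{Mu06} fails for $\tau$, even if single steps are allowed. Let $G$ be a star with three terminal leaves, and let all capacities and costs be one. Then $\tau(r)=0,2,2,3$ for $r(S)=0,1,2,3$, respectively. Thus $\tau(0)+\tau(\kappa)<\tau(r)+\tau(\kappa-r)$ for every $r\ne0,\kappa$.
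\end{Ex}

\subsection{Proximity}

Let $x^*$ be the lexicographically smallest optimal solution of (L), and let
\[
L:=2m(m+n+1),\qquad \Delta:=m+n+L(m+n+1).
\]

\begin{Thm}[Proximity]\label{thm:prox}
Suppose that {\rm (TB)} is feasible.
\begin{itemize}
\item[{\rm (1)}] It has an optimal solution $y$ with $\|y-x^*\|_\infty\le\Delta$.
\item[{\rm (2)}] In polynomial time we can compute $h\in\ZZ_+^E$, and data $u',c',r'$ bounded by a polynomial in $m+n$, such that $h+x$ is optimal for $(u,c,r)$ whenever $x$ is optimal for $(u',c',r')$.
\end{itemize}
\end{Thm}

A reduction of this type was used by Pap~\cite{P07} for ordinary node-capacitated multiflows. We begin with a lemma on (L), in which the data may be real. Its half-integrality part is due to Fukunaga~\cite{F16}.

\begin{Lem}\label{lem:lip}
The solution $x^*$ is half-integral for integral data. If two feasible data $(u,c,r)$ differ by at most $\eta$ in each component, then their solutions $x^*$ differ by at most $L\eta$ in each component.
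\end{Lem}
\begin{proof}
We use the standard uncrossing lemma~\cite[Sections 2.2 and 3.1]{F16}, whose proof applies to $c(\Gamma)$ just as to $|\Gamma|$. It says that the components of an extreme point that are strictly between their bounds are determined by a nonsingular square system of tight constraints, with the following structure. The pairs belonging to one terminal form a chain, in which both $X$ and $X\cup\Gamma$ increase. Pairs $(X,\Gamma)$ and $(X',\Gamma')$ of different terminals satisfy $X\cap(X'\cup\Gamma')=\emptyset$.

For an edge $ij$, the pairs with $i\in X$ and $j\notin X\cup\Gamma$ form an interval of one chain. If the corresponding interval for $j$ is also nonempty, then the two intervals lie in different chains, and both reach the top. Subtract from each row its predecessor in the chain. Then each column has $l_1$-norm at most two. The inverse of a nonsingular integer matrix with this property has entries in $\{0,\pm1/2,\pm1\}$; see~\cite{AK06}. This gives the half-integrality.

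Under the change of data, each new right hand side changes by at most $2(m+n+1)\eta$. So the solution of each such system changes by at most $L\eta$. Along the segment between the two data, $x^*$ is continuous, and is piecewise given by such systems. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
(1). By Proposition~\ref{prop:tree}, some optimal solution is the edge-load of a multiset ${\cal T}$ of $S$-trees. By linear algebra over ${\rm GF}(2)$, there is a submultiset ${\cal T}_0$ of at most $m+n$ trees whose load $\ell$ is congruent to that of ${\cal T}$ modulo two. So the load of ${\cal T}\setminus{\cal T}_0$ is even, and gives a feasible solution for the data
\[
u_1:=2\lfloor(u-\ell)/2\rfloor,\quad c_1:=2\lfloor(c-\ell)/2\rfloor,\quad r_1:=\max\{0,\,2\lceil(r-\ell)/2\rceil\}.
\]
Let $z$ be the lexicographically smallest optimal solution of (L) for these even data. By Lemma~\ref{lem:lip}, $z$ is integral and $\|z-x^*\|_\infty\le L(m+n+1)$. By (\ref{eqn:eps}), $y:=z+\ell|_E$ is feasible for $(u,c,r)$. It costs no more than ${\cal T}$, and hence is as required.

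(2). We first find at most $m+n$ $S$-trees $T$ and reals $\lambda_T>0$ such that $\sum_T\lambda_T\chi_T$ is at most $x^*$ on $E$, at most $c$ on $V\setminus S$, and at least $r$ on $S$.

To this end, define a {\em fan} to be a node $v$ together with paths to $v$ from at least two distinct terminals. It covers these terminals. Its load counts $v$ once, and every other node and every edge once for each path containing it. Reduced packings of the expansion project to fans, without increase of load. Thus Lemma~\ref{lem:exp}, applied to $2x^*$ with doubled data, shows that the above linear system is feasible with fans in place of trees. The separation problem of its dual is solved by shortest path computations from each $v$. So the ellipsoid method~\cite{GLS} finds a basic solution in polynomial time. Replace each fan by a spanning tree of the union of its paths.

Let $K:=m\Delta$, $\lambda'_T:=\max\{0,\lfloor\lambda_T\rfloor-K\}$, and $h:=\sum_T\lambda'_T\chi_T$. Define
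\[
u':=u-h,\qquad c':=c-h,\qquad r':=\max\{0,r-h\}.
\]
Then $r'(s)\le(K+1)(m+n)$ for all $s$. By (\ref{eqn:eps}), adding $h|_E$ to a feasible solution for $(u',c',r')$ gives one for $(u,c,r)$.

Conversely, we show that $y-h|_E$ is feasible for $(u',c',r')$, where $y$ is as in (1). If $h(e)>0$, then $h(e)\le x^*(e)-K\le y(e)$. For $(X,\Gamma)\in{\cal C}_s$, it suffices to show
\[
y(\delta(X,\Gamma))+c(\Gamma)-r(s)\ge\sum_T\lambda'_T\epsilon_T.
\]
This is clear if the right hand side is zero. Otherwise some $T$ has $\lambda'_T>0$ and $\epsilon_T\ge1$, and then
\[
x^*(\delta(X,\Gamma))+c(\Gamma)-r(s)\ge\sum_T\lambda_T\epsilon_T\ge\sum_T\lambda'_T\epsilon_T+K.
\]
Replacing $x^*$ by $y$ loses at most $m\Delta=K$.

Finally, by Proposition~\ref{prop:tree}, some optimal solution for $(u',c',r')$ consists of at most $r'(S)$ trees. So we may truncate $u'$ and $c'$ at $r'(S)$.
\end{proof}

\subsection{Integer separately-capacitated multiflows}

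Let $H$ be a simple graph on $S$, called the {\em commodity graph}. An {\em $H$-path} joins two terminals adjacent in $H$ and has no inner terminal. An {\em integer separately-capacitated multiflow} is a multiset of $H$-paths such that
\begin{itemize}
\item each edge $e$ is in at most $u(e)$ paths, and
\item for each terminal $s$, each non-terminal node $v$ is in at most $c(v)$ paths ending at $s$.
\end{itemize}
Its {\em value} is the number of paths. For complete $H$, Hirai and Ikeda~\cite{HI20} proved that the fractional maximum equals $\kappa(S)/2$, and is attained by a half-integral multiflow.

\begin{Thm}\label{thm:hard}
Let $H$ be a fixed connected commodity graph with at least one edge. If $H$ is a star, then a maximum integer separately-capacitated multiflow can be found in polynomial time. Otherwise the problem is NP-hard, even with unit edge-capacities.
\end{Thm}
\begin{proof}
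If $H$ is a star, then all paths share an end, and we have an ordinary maximum flow problem. Otherwise $H$ is a triangle or contains a path on four vertices.

We reduce from the following NP-complete problem~\cite{EIS76}. Given an undirected graph $G_0$, nodes $s_1,t_1,s_2,t_2$, and integers $R_1,R_2$, decide whether there are $R_1$ $(s_1,t_1)$-paths and $R_2$ $(s_2,t_2)$-paths, all edge-disjoint. We may assume that $R_1,R_2$ are at most the number of edges.

Add the terminals to $G_0$ as new nodes, and give the nodes of $G_0$ a capacity so large that it is irrelevant. All edge-capacities are one. For terminals $\alpha,\beta,\gamma$ chosen below, add $R_1$ edges $\alpha s_1$, $R_2$ edges $\beta s_2$, and $R_2$ edges $\gamma t_2$. Add also $R_1$ new nodes, called {\em hubs}, each joined to $t_1$ by one edge and to some terminals. We ask whether the maximum value is one half of the number of edges at terminals, that is, whether all these edges can be used.

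{\em Case 1: $H$ contains a path $(\alpha,\beta,\gamma,\omega)$.} Each hub has capacity one, and is joined to each of $\beta,\gamma,\omega$ by one edge.

Suppose that the paths in $G_0$ exist. Extend each $(s_1,t_1)$-path to an $(\alpha,\beta)$-path through its own hub. Extend each $(s_2,t_2)$-path to a $(\beta,\gamma)$-path. Add a $(\gamma,\omega)$-path of length two at each hub. This multiflow uses all edges at terminals.

Conversely, suppose that all these edges are used. Then each hub is on exactly two paths, whose four ends are distinct. Hence the path using its edge to $t_1$ does not end at $\beta,\gamma,\omega$ on that side, and so ends at $\alpha$. These $R_1$ paths contain $(s_1,t_1)$-paths of $G_0$, and use all edges at $\alpha$. The remaining paths must join the edges $\beta s_2$ to the edges $\gamma t_2$. They give $R_2$ further edge-disjoint $(s_2,t_2)$-paths.

{\em Case 2: $H$ is the triangle on $\alpha,\beta,\gamma$.} Each hub has capacity two. It is joined to $\alpha$ by one edge, and to each of $\beta,\gamma$ by two edges.

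Given the paths in $G_0$, extend them as above. At each hub, add a $(\beta,\gamma)$-path and a $(\gamma,\alpha)$-path of length two.

Conversely, if all edges at terminals are used, then each hub is on exactly three paths. By the capacity, each terminal occurs exactly twice among their six ends. So the path using the edge to $t_1$ ends at $\alpha$ on the side of $t_1$. It cannot reach $\alpha$ through a second hub, since the same argument there would make its other end $\alpha$ as well. Hence it uses an edge $\alpha s_1$, and we conclude as in Case 1.
\end{proof}

Therefore, unless ${\rm NP}={\rm coNP}$, the maximum integer value for complete $H$ with $|S|\ge3$ has no min-max formula with certificates verifiable in polynomial time.

\subsection{Additional remarks}

\begin{Rem}
For three terminals and {\em unit} node-capacities, any two paths share an end and must be internally disjoint. This case is covered by Mader's theorem~\cite{M78}. So larger node-capacities are needed in Case 2 above.
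\end{Rem}

\begin{Rem}
The hubs explain the difference between the two integer problems. A hub of Case 1 has edges to three terminals. A family of paths can use all three only with the help of a path from the one missing terminal, and this prescribes a commodity. An $S$-tree uses the three edges by itself. A path from the fourth terminal may then attach to it, but is not needed. The same principle appears in Theorem~\ref{thm:adj} as the assumption that sinks have positive cost.
\end{Rem}

\begin{thebibliography}{99}
\small
\bibitem{AK11} E. Anshelevich and A. Karagiozova, Terminal backup, 3D matching, and covering cubic graphs, {\em SIAM J. Comput.} 40 (2011).
\bibitem{AK06} G. Appa and B. Kotnyek, A bidirected generalization of network matrices, {\em Networks} 47 (2006).
\bibitem{BKM15} A. Bern\'ath, Y. Kobayashi, and T. Matsuoka, The generalized terminal backup problem, {\em SIAM J. Discrete Math.} 29 (2015).
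\bibitem{BC95} A. Bouchet and W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, {\em SIAM J. Discrete Math.} 8 (1995).
\bibitem{CK14} C. Chekuri and N. Korula, A graph reduction step preserving element-connectivity and packing Steiner trees and forests, {\em SIAM J. Discrete Math.} 28 (2014).
\bibitem{CCLV26} N. Cheung, T. Chin, G. Liu, and C. Vinzant, Valuated delta matroids and principal minors of Hermitian matrices, {\em Algebraic Combinatorics} 9 (2026).
\bibitem{C88} G. Cornu\'ejols, General factors of graphs, {\em J. Combin. Theory Ser. B} 45 (1988).
\bibitem{DP18} S. Dudycz and K. Paluch, Optimal general matchings, {\em Proc. WG} (2018).
\bibitem{EIS76} S. Even, A. Itai, and A. Shamir, On the complexity of timetable and multicommodity flow problems, {\em SIAM J. Comput.} 5 (1976).
\bibitem{F16} T. Fukunaga, Approximating the generalized terminal backup problem via half-integral multiflow relaxation, {\em SIAM J. Discrete Math.} 30 (2016); arXiv:1409.5561.
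\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, {\em Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HO96} H. R. Hind and O. Oellermann, Menger-type results for three or more vertices, {\em Congr. Numer.} 113 (1996).
\bibitem{H15} H. Hirai, L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem, {\em Discrete Optim.} 18 (2015); arXiv:1411.4444.
\bibitem{HI20} H. Hirai and M. Ikeda, Node-connectivity terminal backup, separately-capacitated multiflow, and discrete convexity, {\em Proc. ICALP} (2020); arXiv:2008.10052.
\bibitem{K23} Y. Kobayashi, Optimal general factor problem and jump system intersection, {\em Proc. IPCO} (2023).
\bibitem{M78} W. Mader, \"Uber die Maximalzahl kreuzungsfreier $H$-Wege, {\em Arch. Math.} 31 (1978).
\bibitem{Mu06} K. Murota, M-convex functions on jump systems: a general framework for minsquare graph factor problem, {\em SIAM J. Discrete Math.} 20 (2006).
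\bibitem{P07} G. Pap, Some new results on node-capacitated packing of $A$-paths, {\em Proc. STOC} (2007).
\bibitem{SZ23} S. Shao and S. \v{Z}ivn\'y, A strongly polynomial-time algorithm for weighted general factors with three feasible degrees, {\em Proc. ISAAC} (2023).
\end{thebibliography}

\end{document}
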